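# How Large a Basis Can a Quadrature Rule Support in Integral Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Integral reinforcement learning (IntRL) evaluates each policy by applying a quadrature rule to $N$ samples of the utility. Such rules have been compared by their accuracy, with the critic's basis assumed rich enough for approximation error to be ignored. We ask how large a basis a rule can support before policy iteration becomes unstable, and answer this for polynomial critics. For the trapezoidal rule, and for Bayesian quadrature with a Matérn kernel of any integer smoothness, the critical degree is $\Theta(N)$. This holds in every dimension and even for linear-quadratic problems. In the worst case over plants, no weights on evenly spaced samples improve this order, whereas the best sampling times reach degree $e^{\Theta(N)}$. Thus no rule is stable in all degrees, and with an unrestricted critic the Taylor coefficients of the iterates can diverge at every sampling rate. We then remove the barrier by combining a rule that omits the first sample with averaging of successive critics. For analytic nonlinear plants and any $b$, this iteration converges locally at a fixed geometric rate to a limit with error $O(N^{-b})$.

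## 1 Introduction

Reinforcement learning for a physical system must reconcile continuous-time dynamics with sampled observations. IntRL (Vrabie & Lewis, 2009) does so without a model of the drift. Its policy evaluation (PEV) step solves

$$V(x(t))-V(x(t+T))=\int_t^{t+T}l(x(s),u(s))\,ds,$$

with the integral replaced by a weighted sum of $N$ samples.

Cao & Pan (2024) study the resulting policy iteration (PI) as a perturbed Newton method. Neglecting approximation error, they give the rates $O(N^{-2})$ for the trapezoidal rule and $O(N^{-b})$ for Bayesian quadrature (BQ) with a Matérn kernel of smoothness $b$. These rates concern the limit of the iterates. Their bound involves the largest quadrature error along the run, and does not decide whether the limit exists.

A scalar example shows the difficulty. Take $\dot x=u$ and $l\approx21.2x^2+u^2$, and use the trapezoidal rule at 10 Hz. With a quadratic critic, PI converges locally to a controller whose cost is within $0.34\%$ of optimal. This controller remains a fixed point when monomials are added to the basis. However, each iteration multiplies a small error in the coefficient of $x^k$ by the following factor (Section 4).

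| $k$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| factor | 0.23 | 0.36 | 0.53 | 0.71 | 0.92 | **1.15** | **1.38** |

The data are noiseless, the regression is solved exactly, and the optimal value function lies in the span. **An accurate quadrature rule can still be unstable for a large basis.**

The closest earlier observation is by Hall et al. (2026), who show numerically that mismatched spatial quadratures can stop finite element PI from converging. IntRL has a similar mismatch built in, since the plant integrates the left side of the Bellman equation exactly. Mou & Zhu (2024) give sufficient conditions linking the sampling period to the basis when evaluating a fixed policy for a diffusion. Guarantees for inexact or sampled PI are known for quadratic critics (Pang et al., 2022; Yao & Zhu, 2026) and for fixed features under elliptic noise (Yao et al., 2026). Wallace & Si (2023) observe that added basis functions harm IntRL through ill-conditioning, and Tang et al. (2025) address the regularity difficulties of deterministic PI by adding viscosity. To our knowledge, no threshold in the basis size, or impossibility result over all rules, has been proved.

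We make three contributions. **(1)** We linearize IntRL exactly and show that both rules of Cao & Pan lose stability at degree $\Theta(N)$, whatever their order of accuracy. **(2)** We find the best degree that any rule can guarantee: $\Theta(N)$ for evenly spaced samples and $e^{\Theta(N)}$ for free sampling times. **(3)** We give a modification on evenly spaced samples that is stable in all degrees, and prove that its limit exists and has error $O(N^{-b})$.

Section 2 formulates the problem, Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendices.

## 2 Problem Formulation

Consider the plant and utility

$$\dot x=f(x)+g(x)u,\qquad l(x,u)=q(x)+u^\top Ru,\qquad x\in\mathbb R^n,\quad R\succ0,$$

with cost $\int_0^\infty l\,dt$.

**Assumption 1 (Plant).** The functions $f,g,q$ are real analytic near $0$, with $f=Ax+O(|x|^2)$, $g(0)=B\ne0$ and $q=x^\top Qx+O(|x|^3)$. The pair $(A,B)$ is stabilizable and $Q\succ0$.

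The plant is *linear-quadratic* (LQ) if $f=Ax$, $g=B$ and $q=x^\top Qx$. Put $S=BR^{-1}B^\top$, and let $P^*\succ0$ solve $A^\top P+PA-PSP+Q=0$. Near $0$, the optimal value function is an analytic solution $V^*=x^\top P^*x+O(|x|^3)$ of the Hamilton–Jacobi–Bellman equation (Lukes, 1969).

**Quadrature rules.** Fix the interval length $T$. A rule has nodes $0\le t_0<\dots<t_{N-1}\le T$ and real weights $w_j$. It is *evenly spaced* if $t_j=jh$ with $h=T/(N-1)$. Define

$$\mu=\sum_{i\ge0}\sum_jw_j\,\delta_{iT+t_j},\qquad E(t)=\mu([0,t])-t,\qquad \delta=\sup_{0\le t\le T}\Big|\sum_{t_j\le t}w_j-t\Big|.$$

We call $\delta$ the *discrepancy* and $w_\circ=\mu(\{0\})$ the *leading weight*. Positive constants $c,C,\alpha,\delta_0$ depend only on the plant and $T$, and on $b$ and the kernel's fixed length scale where these occur.

**Policy iteration.** For a critic $V$, policy improvement gives $u_V=-\frac12R^{-1}g^\top\nabla V$. Let $X_t$ be the closed-loop flow and put $l_V(x)=l(x,u_V(x))$. The next critic solves

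$$V^+(x)-V^+(X_T(x))=\sum_jw_j\,l_V(X_{t_j}(x)),\qquad V^+(0)=0. \tag{1}$$

Suppose $V=x^\top Px+O(|x|^3)$ is analytic and $A_P=A-SP$ is Hurwitz. By telescoping, (1) has a unique analytic solution near $0$:

$$\mathcal TV=\int l_V\circ X_t\,d\mu(t).$$

This *unrestricted* iteration is IntRL without approximation error.

For a finite basis, let $\mathcal H_k$ be the homogeneous polynomials of degree $k$, and let $\mathcal P_m=\mathcal H_2\oplus\dots\oplus\mathcal H_m$. Define $\mathcal T_mV\in\mathcal P_m$ as the least-squares solution of (1) at finitely many states $X_{n_aT}(r\xi_a)$. The points $\xi_a$ and integers $n_a\ge0$ are fixed, and $r>0$ is the data radius. This covers both resets and consecutive intervals of one trajectory.

We address two questions. **(1)** For which $m$ is $\mathcal T_m$ stable, and which rule makes this range largest? **(2)** Can the iteration be made stable for all $m$ at once?

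## 3 Theoretical Analysis

### 3.1 Linearization of PI

The operator $\mathcal T$ acts on quadratic parts by

$$\mathcal K_\mu(P)=\int e^{A_P^\top t}(Q+PSP)e^{A_Pt}\,d\mu(t).$$

**Lemma 1 (Quadratic Fixed Point).** *If $\delta\le\delta_0$, then $\mathcal K_\mu$ is a contraction of a fixed ball about $P^*$. Its fixed point satisfies $\|\hat P-P^*\|\le C\|\mathcal K_\mu(P^*)-P^*\|=O(\delta)$.*

The proof is in Appendix A. Now let $\hat P$ be any fixed point for which $\hat A=A-S\hat P$ is Hurwitz. When $\delta\le\delta_0$, we take the one from Lemma 1. Put $\hat V=x^\top\hat Px$ and $\hat Q=Q+\hat PS\hat P$.

For a matrix $Y$, define $\mathsf D(Y)W=(Yx)\cdot\nabla W$ on $\mathcal H_k$, and set $L=-\mathsf D(\hat A)$. The *multiplier of degree $k$* is

$$M_k=\int e^{-tL}d\mu(t)\;\mathsf D(S\hat P)-\int_0^\infty e^{-sL}\,\mathsf D(S\Pi(s))\,ds, \tag{2}$$

where

$$\Pi(s)=\int_{(s,\infty)}e^{\hat A^\top(t-s)}\hat Qe^{\hat A(t-s)}d\mu(t).$$

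Under exact integration $\Pi\equiv P^*$ and $M_k=0$, as expected of Newton's method.

Write $\rho$ for the spectral radius. A rule *supports degree $m$* if $\rho(M_k)<1$ for all $2\le k\le m$. It *fails by degree $m$* if $\rho(M_k)>1$ for some such $k$.

**Theorem 1 (The Multipliers Govern PI).** *In (a) and (b), assume that no nonzero element of $\mathcal P_m$ vanishes at all the points $e^{\hat An_aT}\xi_a$, and represent critics by $r^{-2}V(r\,\cdot)$.*

*(a) For an LQ plant, $\hat V$ is a fixed point of $\mathcal T_m$ with Jacobian $M_2\oplus\dots\oplus M_m$, whatever the data.*

*(b) Let $r$ be sufficiently small, or arbitrary if the plant is LQ. If the rule supports degree $m$, then $\mathcal T_m$ has an exponentially attracting fixed point, which tends to $\hat V$ as $r\to0$. If it fails by degree $m$, there is a neighborhood $U$ of $\hat V$, independent of $r$, such that almost every orbit starting in $U$ leaves $U$.*

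*(c) Suppose $\rho(M_k)>1$ for some $k\ge3$, and let $V^{(0)}=\hat V+O(|x|^3)$ be analytic. For every $W\in\mathcal H_k$ outside a proper affine subspace, the degree-$k$ Taylor terms of $\mathcal T^i(V^{(0)}+W)$ are unbounded in $i$.*

The condition on the data is the usual full-rank condition. The proof, in Appendix B, uses the degree-by-degree structure familiar from Al'brekht's (1961) method.

### 3.2 Critical Degree for Different Quadrature Rules

**Lemma 2 (Size of the Multipliers).** *Let $\delta\le\delta_0$ and $k\ge2$.*

*(a) We have $\rho(M_k)\le Ck^2\int_0^\infty e^{-\alpha kt}|E(t)|\,dt+C\delta$. In particular, $\rho(M_k)\le Ck\delta$.*

*(b) If $|\mu|((0,t])\le\Lambda t$ for all $t>0$, then the mean of the eigenvalues of $M_k$ differs from $k\,w_\circ\operatorname{tr}(S\hat P)/n$ by at most $C(1+\Lambda)$.*

The proof is in Appendix C. Part (b) identifies the cause of the instability. The sample at time $0$ contributes $w_\circ l_V$ to the next critic. This term contains $\nabla V$, so it amplifies degree $k$ in proportion to $k$. For later samples, the contraction of the flow offsets this amplification.

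**Theorem 2 (Trapezoidal Rule and BQ with Matérn Kernel).** *On evenly spaced nodes, use the trapezoidal rule or BQ with a Matérn kernel of integer smoothness $b\ge1$. For every plant satisfying Assumption 1 and all large $N$, the rule supports degree $cN$. For every $k\ge CN$, the multiplier $M_k$ has an eigenvalue with real part at least $2$.*

Hence relaxing the update to $(1-\theta)V+\theta\mathcal TV$ does not restore stability for any $\theta>0$.

The proof, in Appendix D, requires the leading BQ weight to be positive and of order $h$. Karvonen et al. (2019) observed positive Matérn weights numerically and noted that their theory does not explain this. We prove the required statement for every $b$.

**Theorem 3 (Optimal Rules).**

*(a) There are a planar LQ plant with $P^*=p^*I$ and absolute constants $\eta,C>0$ with the following property. Suppose an $N$-node rule has a fixed point $\hat P=pI$ with $|p/p^*-1|\le\eta$, as every rule of sufficiently small discrepancy does. Then the rule fails by degree $e^{CN}$. If it is evenly spaced, it fails by degree $CN$.*

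*(b) For every plant satisfying Assumption 1, every integer $b\ge1$ and all large $N$, some rule with at most $N$ nodes and positive weights supports degree $e^{cN}$ and has $\|\hat P-P^*\|=O(N^{-b})$.*

Part (a) places no restriction on the signs or sizes of the weights. The rule in (b) grades its nodes geometrically toward $t=0$, as in approximation by exponential sums (Beylkin & Monzón, 2010). The proof is in Appendix E.

### 3.3 Convergence in All Degrees

By Theorem 3, changing the rule cannot give stability in all degrees. By Lemma 2(b), a fixed relaxation cannot give it unless $w_\circ=0$. We therefore change both the rule and the update.

Fix integers $b,J\ge1$, and let $N-1$ be a multiple of $2^{J-1}(b+1)$. For $0\le j<J$, divide $[0,T]$ into cells of length $H_j=2^j(b+1)h$. On each cell use the open Newton–Cotes rule with $b$ equally spaced interior nodes, which is exact for polynomials of degree less than $b$. The *multilevel open rule* is the mean of these $J$ composite rules. It uses only evenly spaced samples and has $w_\circ=0$. We combine it with the update

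$$V^{(i+1)}=\tfrac12\big(V^{(i)}+\mathcal TV^{(i)}\big). \tag{3}$$

Damped policy updates are standard (e.g., Kakade & Langford, 2002). The factor $\frac12$ suffices here because of the inequality behind Kalman's (1964) gain margin.

**Theorem 4 (Convergence Without a Degree Restriction).** *Under Assumption 1, for every $b\ge1$ there are $J,N_0,\eta>0$ such that the following hold for the multilevel open rule with $N\ge N_0$.*

*(a) For every $k\ge2$, $\rho\big(\frac12(I+M_k)\big)\le\frac23$.*

*(b) Let $V^{(0)}=x^\top P^{(0)}x+O(|x|^3)$ be analytic, with $\|P^{(0)}-P^*\|\le\eta$. There is a neighborhood $\Omega$ of $0$, independent of $N$, on which every policy generated by (3) is exponentially stabilizing. The iterates have a limit $V^{(\infty)}$, and*

$$\|V^{(i)}-V^{(\infty)}\|_{C^1(\Omega)}\le C\,(3/4)^i,\qquad \|V^{(\infty)}-V^*\|_{C^1(\Omega)}\le CN^{-b}.$$

The proof is in Appendix F. By (a) and the proof of Theorem 1(b), the averaged least-squares iteration also has an attracting fixed point for every $m$, under the same conditions on the data.

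## 4 Examples

The numbers below are evaluations of closed formulas. No simulations were run.

**Example 1 (Linear System).** Let $\dot x=ax+u$ and $l=q_0x^2+u^2$. Write $\hat V=px^2$ and $\lambda=p-a$. For the trapezoidal rule and $k\ge3$, formula (10) in Appendix E gives

$$M_k=\frac p\lambda\Big[\psi_k-1+\frac2{k-2}\Big(\frac{\psi_k}{\psi_2}-1\Big)\Big],\qquad \psi_k=\frac{k\lambda h}2\coth\frac{k\lambda h}2.$$

As $h\to0$, the first unstable degree is asymptotic to $z/(\lambda h)$, where $\frac z2\coth\frac z2=1+\lambda/p$. For $a=0$, $z\approx3.83$.

The table in Section 1 uses $a=0$, $h=0.1$ and $q_0=100\tanh\frac12-25$, for which $p=5$. Its first entry is $\mathcal K_\mu'(5)$.

**Example 2 (Nonlinear System).** Keep this utility and rule, take $\dot x=\gamma x^7+u$, and start the unrestricted iteration from the linear policy $u=-5x$. Then $V^{(i)}=5x^2+\beta_ix^8+O(x^9)$ with $\beta_0=0$. The new drift term adds $\gamma x^7(e^{-5t}-e^{-35t})/30$ to the flow at degree seven, so

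$$\beta_{i+1}=M_8\beta_i+\frac\gamma3\Big(1-\frac{\tanh\frac12}{\tanh2}\Big)\approx1.38\,\beta_i+0.174\,\gamma.$$

For every $\gamma\ne0$, the plant itself excites the unstable mode, and $\beta_i$ diverges.

## 5 Conclusion and Discussion

A quadrature rule in IntRL determines both the bias of the controller and the size of the usable basis. Higher order improves the first but leaves the second at $\Theta(N)$. The experiments of Cao & Pan (2024) use quadratic critics and so do not meet this limit. Grading the sampling times raises the limit exponentially, and an open rule with averaging removes it.

Our results are local and assume analytic plants and noiseless data. For nonlinear least-squares IntRL, the allowed data radius may depend on the basis and the rule. Theorem 1(c) excludes convergence in $C^k$, and we do not claim divergence in the uniform norm. The number $J$ depends on the plant, and choosing it from data remains open.

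## References

- E. G. Al'brekht. On the optimal stabilization of nonlinear systems. *J. Appl. Math. Mech.* 25, 1961.
- G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.* 28, 2010.
- W. Cao and W. Pan. Impact of computation in integral reinforcement learning for continuous-time control. *ICLR*, 2024. arXiv:2402.17375.
- T. Hall, I. Smears, E. Süli and H. Wells. The effect of quadrature on the convergence of policy iteration for Hamilton–Jacobi–Bellman equations. arXiv:2606.24806, 2026.
- T. Hangelbroek, F. J. Narcowich and J. D. Ward. Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42, 2010.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- R. E. Kalman. When is a linear control system optimal? *J. Basic Eng.* 86, 1964.
- T. Karvonen, M. Kanagawa and S. Särkkä. On the positivity and magnitudes of Bayesian quadrature weights. *Stat. Comput.* 29, 2019.
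- D. Kleinman. On an iterative technique for Riccati equation computations. *IEEE Trans. Automat. Control* 13, 1968.
- D. L. Lukes. Optimal regulation of nonlinear dynamical systems. *SIAM J. Control* 7, 1969.
- W. Mou and Y. Zhu. On Bellman equations for continuous-time policy evaluation I: Discretization and approximation. arXiv:2407.05966, 2024.
- B. Pang, T. Bian and Z.-P. Jiang. Robust policy iteration for continuous-time linear quadratic regulation. *IEEE Trans. Automat. Control* 67, 2022.
- I. J. Schoenberg. *Cardinal Spline Interpolation*. SIAM, 1973.
- I. J. Schoenberg and S. D. Silliman. On semicardinal quadrature formulae. *Math. Comp.* 28, 1974.
- W. Tang, H. V. Tran and Y. P. Zhang. Policy iteration for the deterministic control problems—a viscosity approach. *SIAM J. Control Optim.* 63, 2025.
- D. Vrabie and F. Lewis. Neural network approach to continuous-time direct adaptive optimal control for partially unknown nonlinear systems. *Neural Networks* 22, 2009.
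- B. A. Wallace and J. Si. Continuous-time reinforcement learning control: A review of theoretical results, insights on performance, and needs for new designs. *IEEE Trans. Neural Netw. Learn. Syst.*, 2023.
- C. Yao, Y. P. Zhang, L. Yang and Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.
- C. Yao and Y. Zhu. Continuous-time LQR from a single discrete-time off-policy batch. arXiv:2611.29725, 2026.

# Appendix

## A Preliminaries and Proof of Lemma 1

**Coordinates.** Our statements are invariant under linear changes of the state. Except for explicit plants, we choose coordinates in which $P^*=I$. With $A_*=A-S$, the Riccati equation becomes

$$A_*+A_*^\top=-(Q+S). \tag{4}$$

Put $\alpha=\lambda_{\min}(Q)/4$. Then $\|e^{A_*t}\|\le e^{-2\alpha t}$, and $\|e^{A_Pt}\|\le e^{-\alpha t}$ for $P$ near $I$.

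**Norms.** We complexify $\mathcal H_k$ when needed and give each polynomial the Euclidean norm of its symmetric coefficient tensor. On tensors, $\mathsf D(Y)$ is the sum of $k$ copies of $Y^\top$, one acting on each factor. Hence, for real $Y$,

$$\|\mathsf D(Y)\|\le k\|Y\|,\qquad \mathsf D(Y)^*=\mathsf D(Y^\top),\qquad Y\succeq0\ \Rightarrow\ \mathsf D(Y)\succeq0.$$

Also $e^{t\mathsf D(Y)}W=W\circ e^{tY}$, and this operator has norm at most $\|e^{tY}\|^k$.

**Quadrature error.** By periodicity, $|E(t)|\le\delta(1+t/T)$. If $\varphi$ and $\varphi'$ decay exponentially, integration by parts gives

$$\int\varphi\,d\mu-\int_0^\infty\varphi\,dt=-\int_0^\infty\varphi'(t)E(t)\,dt. \tag{5}$$

*Proof of Lemma 1.* Let $\mathcal K$ be $\mathcal K_\mu$ with $d\mu$ replaced by $dt$. This is Kleinman's (1968) map. The Riccati equation gives

$$\mathcal K(P)-P^*=\int_0^\infty e^{A_P^\top t}(P-P^*)S(P-P^*)e^{A_Pt}dt.$$

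Thus $\mathcal K(P^*)=P^*$ and $\|D\mathcal K\|\le\frac14$ on a small ball about $P^*$. Apply (5) to the integrand defining $\mathcal K_\mu$ and to its $P$-derivative. This gives $\|\mathcal K_\mu-\mathcal K\|_{C^1}\le C\delta$ on the ball. For small $\delta$, the map $\mathcal K_\mu$ is therefore a $\frac12$-contraction of the ball into itself, and $\|\hat P-P^*\|\le2\|\mathcal K_\mu(P^*)-P^*\|$. ∎

## B Proof of Theorem 1

**(a)** For an LQ plant, take $V=\hat V+\varepsilon W$ with $W\in\mathcal H_k$. The drift is $\hat Ax-\frac\varepsilon2S\nabla W$, and

$$l_V=x^\top\hat Qx+\varepsilon(S\hat Px)\cdot\nabla W+O(\varepsilon^2).$$

With $x_t=e^{\hat At}x$, variation of constants gives

$$\partial_\varepsilon X_t|_{\varepsilon=0}=-\tfrac12\int_0^te^{\hat A(t-s)}S\nabla W(x_s)\,ds.$$

Therefore

$$\partial_\varepsilon(l_V\circ X_t)|_{\varepsilon=0}=(S\hat Px_t)\cdot\nabla W(x_t)-\int_0^tx_s^\top e^{\hat A^\top(t-s)}\hat Qe^{\hat A(t-s)}S\nabla W(x_s)\,ds. \tag{6}$$

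The series defining $\mathcal TV$ converges uniformly for complex $(\varepsilon,x)$ near $0$. We may thus integrate (6) against $\mu$, and Fubini's theorem yields $\partial_\varepsilon\mathcal TV|_{\varepsilon=0}=M_kW$.

Insert $V^+=\hat V+\varepsilon M_kW\in\mathcal P_m$ into (1). The terms of order $0$ and $1$ in $\varepsilon$ of the residual are polynomials in $x$ that vanish near $0$, hence everywhere. So the residual at the data is $O(\varepsilon^2)$.

The map $W\mapsto W-W\circ e^{\hat AT}$ is invertible on $\mathcal P_m$. By the assumption on the data, the regression matrix has full column rank at $\varepsilon=0$, and its pseudoinverse is smooth nearby. Hence $\mathcal T_mV=\hat V+\varepsilon M_kW+O(\varepsilon^2)$.

**(b)** Rescaling replaces the data radius by $1$ and the plant by

$$f_r(x)=f(rx)/r,\qquad g_r(x)=g(rx),\qquad q_r(x)=q(rx)/r^2. \tag{7}$$

These are analytic in $(r,x)$ and LQ at $r=0$. For an LQ plant they do not depend on $r$. The rescaled iteration is therefore smooth in $(r,V)$ near $(0,\hat V)$, where its Jacobian is $M=\bigoplus_{k\le m}M_k$. If $\rho(M)<1$, the implicit function theorem gives the attracting fixed point.

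Suppose $\rho(M)>1$. Split $\mathcal P_m=E^u\oplus E^c$ according to whether eigenvalues have modulus greater than $1$. Choose $\lambda_2>\lambda_1>1$ and norms such that $|Mv|\ge\lambda_2|v|$ on $E^u$ and $|Mv|\le\lambda_1|v|$ on $E^c$. Use the maximum norm on the sum. On a small closed ball $U$ about $\hat V$, and for small $r$, the Jacobian is within $\varepsilon=(\lambda_2-\lambda_1)/2$ of $M$.

If two points of $U$ differ by $\Delta$ with $|\Delta^u|\ge|\Delta^c|$, their images differ by $\tilde\Delta$ with

$$|\tilde\Delta^u|\ge(\lambda_2-\varepsilon)|\Delta^u|\ge|\tilde\Delta^c|.$$

Such differences grow geometrically while both orbits stay in $U$. Each translate of $E^u$ thus contains at most one point whose orbit never leaves $U$. These points form a closed set, which is null by Fubini's theorem.

**(c)** Let $V=\hat V+O(|x|^3)$ and $\tilde V=V+W+O(|x|^{k+1})$. The drifts differ by $-\frac12S\nabla W+O(|x|^k)$. Since $2k-2\ge k+1$, the utilities differ by $(S\hat Px)\cdot\nabla W+O(|x|^{k+1})$.

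By variation of constants, the two functions $l\circ X_t$ then differ by the right side of (6) plus $O(|x|^{k+1})$. Hence $\mathcal T\tilde V-\mathcal TV=M_kW+O(|x|^{k+1})$, and both images have quadratic part $\hat V$. By induction,

$$\mathcal T^i(V^{(0)}+W)-\mathcal T^iV^{(0)}=M_k^iW+O(|x|^{k+1}).$$

The set of $W$ giving bounded degree-$k$ terms is therefore empty or a coset of the proper subspace $\{W:\sup_i\|M_k^iW\|<\infty\}$. ∎

## C Proof of Lemma 2

By Appendix A, $\|e^{-tL}\|\le e^{-\alpha kt}$ and $\|L\|\le Ck$. For every $s\ge0$,

$$|\mu((s,s+t])-t|=|E(s+t)-E(s)|\le\delta(3+t/T).$$

Applying (5) to this shifted measure gives $\Pi(s)=\mathcal K(\hat P)+O(\delta)=\hat P+O(\delta)$, uniformly in $s$. Substitute this into (2) and use $\int_0^\infty ke^{-\alpha ks}ds=1/\alpha$. Uniformly in $k$,

$$M_k=G\,\mathsf D(S\hat P)+O(\delta),\qquad G:=\int e^{-tL}d\mu-L^{-1}=\int_0^\infty Le^{-tL}E(t)\,dt. \tag{8}$$

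Taking norms proves (a).

For (b), integration by parts gives $\int_{(0,\infty)}e^{-\alpha kt}d|\mu|\le\Lambda/(\alpha k)$. Hence $\|G-w_\circ I\|\le(1+\Lambda)/(\alpha k)$, and

$$\|M_k-w_\circ\mathsf D(S\hat P)\|\le C(1+\Lambda).$$

The diagonal entry of $\mathsf D(Y)$ at the monomial $x^\beta$ is $\sum_i\beta_iY_{ii}$. The mean of these entries is $k\operatorname{tr}Y/n$. Taking normalized traces proves (b). ∎

## D Matérn Weights and Proof of Theorem 2

We parametrize the kernel as Cao & Pan do, so that $K$ has Fourier transform proportional to $(1+\sigma^2\xi^2)^{-b}$, with length scale $\sigma$. Up to a constant factor, its reproducing kernel norm is

$$\|\varphi\|_K^2=\sum_{i=0}^b\binom bi\sigma^{2i}\int_{\mathbb R}|\varphi^{(i)}|^2.$$

The BQ weights are $w_j=\int_0^T\chi_j$, where $\chi_j$ has least norm subject to $\chi_j(t_i)=\mathbf 1_{i=j}$.

**Lemma 3 (Matérn Weights).** *For large $N$, $|w_j|\le Ch$ and $\delta\le Ch$. Moreover, $w_0/h$ converges to a positive limit.*

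Step 1 below is a standard cutoff argument (see Hangelbroek et al., 2010). Step 3 follows the generating-function approach of Schoenberg & Silliman (1974).

*Proof.* **Step 1: localization.** Call $I=[t_i,t_{i+b}]$ a block. If $\varphi$ vanishes at $b$ nodes of $I$, Rolle's theorem gives

$$\|\varphi^{(d)}\|_{L^\infty(I)}\le Ch^{b-d-1/2}\|\varphi^{(b)}\|_{L^2(I)},\qquad 0\le d<b. \tag{9}$$

This applies to $\chi_j$ on every block. Comparison with a bump of width $h$ gives $\|\chi_j\|_K^2\le Ch^{1-2b}$.

Let $e_i$ be the contribution of $[t_i,\infty)$ to $\|\chi_j\|_K^2$. For $j\le i\le N-1-b$, multiply $\chi_j$ by a smooth cutoff at scale $h$ that equals $1$ left of $t_i$ and $0$ right of $t_{i+b}$. The product interpolates the same data. Minimality and (9) give $e_i\le C(e_i-e_{i+b})$, that is, $e_{i+b}\le(1-1/C)e_i$. The same argument works on the left. By (9),

$$|\chi_j(t)|\le Ce^{-c|t-t_j|/h}\quad\text{on }[0,T].$$

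In particular, $|w_j|\le Ch$.

**Step 2: discrepancy.** The function $\chi=\sum_j\chi_j$ is the least-norm interpolant of the constant $1$, so $\|\chi\|_K\le C$. Apply (9) to $1-\chi$ and sum over blocks using Cauchy–Schwarz. This gives $\int_0^T|1-\chi|\le Ch^b$. Thus

$$\Big|\sum_{t_j\le t}w_j-t\Big|\le\sum_{t_j\le t}\int_t^T|\chi_j|+\sum_{t_j>t}\int_0^t|\chi_j|+\int_0^T|1-\chi|\le Ch.$$

**Step 3: limiting weights.** Consider any subsequence along which $w_j/h\to\omega_j$ for every $j$. By Step 1, the $\omega_j$ are bounded.

The kernel is a multiple of the decaying fundamental solution of $(1-\sigma^2\partial^2)^b$. Hence $K(t)=e^{t/\sigma}\pi_0(t)+K_+(t)$, where $\pi_0$ is a polynomial of degree $b-1$. Here $K_+=0$ for $t\le0$, and $K_+(t)=\kappa t^{2b-1}(1+O(t))$ as $t\downarrow0$, with $\kappa\ne0$.

BQ integrates $K(t_i-\cdot)$ exactly. It follows that

$$e^{-t_i/\sigma}\Big[\int_0^{t_i}K_+(t_i-s)\,ds-\sum_{j\le i}w_jK_+(t_i-t_j)\Big]$$

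is a polynomial in $i$ of degree less than $b$. Divide by $\kappa h^{2b}$ and pass to the limit in its $b$-th differences. We find that

$$i^{2b}/(2b)-\sum_{j\le i}\omega_j(i-j)^{2b-1},\qquad i\ge0,$$

is also a polynomial of degree less than $b$. It vanishes at $i=0$.

Put $\omega(z)=\sum_j\omega_jz^j$ and $\Sigma_d(z)=\sum_{i\ge0}i^dz^i=z\mathcal E_d(z)/(1-z)^{d+1}$. The Eulerian polynomial $\mathcal E_d$ has degree $d-1$. Its zeros are simple, negative and invariant under $z\mapsto1/z$ (Schoenberg, 1973). Taking generating functions gives

$$\frac{\Sigma_{2b}}{2b}-\omega\,\Sigma_{2b-1}=\frac{z\,\pi_1(z)}{(1-z)^b},\qquad\deg\pi_1\le b-2,$$

with $\pi_1=0$ if $b=1$. This identity has two consequences.

First, $(1-z)\mathcal E_{2b-1}\,\omega$ is a polynomial of degree at most $2b-1$. Since $\omega$ is holomorphic in the unit disc, this polynomial vanishes at the $b-1$ zeros of $\mathcal E_{2b-1}$ in $(-1,0)$. Let $z_1,\dots,z_{b-1}<-1$ be the other zeros. Put $y=1-z$ and $\theta_i=1/(1-z_i)\in(0,\frac12)$. Then

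$$\omega=\frac{\pi_2(y)}{y\,\Theta(y)},\qquad \Theta(y)=\prod_{i=1}^{b-1}(1-\theta_iy),\qquad\deg\pi_2\le b.$$

Second, since $\Sigma_d(e^{-s})=d!\,s^{-d-1}+O(1)$, we have $\omega(e^{-s})=1/s+O(s^b)$ as $s\downarrow0$. So $\pi_2$ is the Taylor polynomial of degree $b$ of $y\Theta(y)/\log\frac1{1-y}$.

**Step 4: positivity.** We have $\omega_0=\pi_2(1)/\Theta(1)$. The number $\pi_2(1)$ is the coefficient of $y^b$ in

$$\frac{y\,\Theta(y)}{(1-y)\log\frac1{1-y}}=\Theta(y)\int_0^1(1-y)^{-v}dv=\Theta(y)\,\mathbb E\frac1{1-yZ}.$$

Here $v$ is uniform on $(0,1)$ and, given $v$, the variable $Z$ has the $\mathrm{Beta}(v,1-v)$ law. Therefore

$$\omega_0=\frac{\mathbb E\big[Z\prod_i(Z-\theta_i)\big]}{\prod_i(1-\theta_i)}.$$

The law of $Z$ is continuous and symmetric about $\frac12$. For $z>\frac12$ we have $z>1-z$ and $z-\theta_i>|1-z-\theta_i|$. Pairing $z$ with $1-z$ shows that $\omega_0>0$. This value does not depend on the subsequence. ∎

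*Proof of Theorem 2.* Both rules have $\delta\le Ch$, $w_\circ\ge ch$ and $|\mu|((0,t])\le Ct$. This is immediate for the trapezoidal rule and follows from Lemma 3 for BQ. Lemma 2(a) gives $\rho(M_k)\le Ck/N$. Since $B\ne0$, we have $\operatorname{tr}(S\hat P)\ge c$ for large $N$. By Lemma 2(b), the mean eigenvalue of $M_k$ is at least $ck/N-C$, and some eigenvalue has at least this real part. ∎

## E Proof of Theorem 3

**(a)** Let $\eta>0$ be a small absolute constant and put $a=\eta/T$. Take

$$A=\begin{pmatrix}a&-a\\a&a\end{pmatrix},\qquad B=R=I,\qquad Q=q_0I,\quad q_0=\eta a^2.$$

Then $p^*=a(1+\sqrt{1+\eta})$. With $\lambda=p-a$, we have $\lambda=a(1+O(\eta))$ and $p=2\lambda(1+O(\eta))$. All implied constants in this part are absolute. The map $\mathcal K_\mu$ preserves multiples of $I$, so by Lemma 1 rules of small discrepancy satisfy the hypothesis.

Write $\hat\mu(s)=\int e^{-st}d\mu(t)$ and $z=x_1+\mathrm ix_2$. The monomials $z^j\bar z^{k-j}$ are eigenvectors of $L$, with eigenvalues

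$$s=k\lambda+\mathrm iy,\qquad y\in Y_k=\{(k-2j)a:0\le j\le k\}.$$

Each $\Pi(\tau)$ is a multiple of $I$. For $k\ge3$, Fubini's theorem gives

$$\int_0^\infty e^{-s\tau}\Pi(\tau)\,d\tau=(q_0+p^2)\frac{\hat\mu(2\lambda)-\hat\mu(s)}{s-2\lambda}\,I.$$

The fixed-point equation is $p=(q_0+p^2)\hat\mu(2\lambda)$. By (2), the eigenvalues of $M_k$ are therefore

$$k\Big[\Big(p+\frac{q_0+p^2}{s-2\lambda}\Big)\hat\mu(s)-\frac p{s-2\lambda}\Big]. \tag{10}$$

The same computation applies to a scalar plant, with $s=k\lambda$.

Suppose that $\rho(M_k)\le1$ and $k\ge2\pi/\eta^2$. Using $|s-2\lambda|\ge(k-2)\lambda$ and $2k\lambda/s=1+\bar s/s$, we deduce from (10) that

$$|2k\lambda\hat\mu(s)-1-\bar s/s|\le1+O(\eta).$$

Put $\Phi(s)=\sum_jw_je^{-st_j}=(1-e^{-sT})\hat\mu(s)$. Since $|e^{-sT}|\le\eta$,

$$|2k\lambda\Phi(s)-1-\bar s/s|\le1+O(\eta),\qquad s\in k\lambda+\mathrm iY_k. \tag{11}$$

*Arbitrary nodes.* For even $k$, take $y=0$ in (11). For small $\eta$, this gives $\frac12\le2k\lambda\Phi(k\lambda)\le4$.

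Fix an even integer $k_0\ge2\pi/\eta^2$ and put $k_i=10^{4i}k_0$. Suppose $\rho(M_k)\le1$ for all $k\le2k_N$, and consider the matrix

$$H_{ij}=2\lambda\sqrt{k_ik_j}\;\Phi\big((k_i+k_j)\lambda\big),\qquad0\le i,j\le N.$$

It has $H_{ii}\ge\frac14$ and $|H_{ij}|\le4\cdot100^{-|i-j|}$. So it is strictly diagonally dominant and has rank $N+1$. But it is a sum of $N$ matrices of rank at most one, one for each node. This contradiction shows that the rule fails by degree $2k_N\le e^{CN}$.

*Evenly spaced nodes.* Let $k\ge2\pi N/\eta^2$ and suppose $\rho(M_k)\le1$. The trigonometric polynomial

$$F(y)=2k\lambda\Phi(k\lambda+\mathrm iy)-1$$

has period $2\pi/h\le\eta ka$. Bernstein's inequality gives $\sup|F'|\le T\sup|F|$.

Modulo the period, every real $y$ lies within $a$ of a point $y_+\in Y_k$ and of a point $y_-\in Y_k$, where $y_\pm=\pm ka(1+O(\eta))$. By (11), $|F|\le3$ on $Y_k$. Since $aT=\eta$, we get $\sup|F|\le3+\eta\sup|F|$. Hence $\sup|F|\le4$ and $|F(y)-F(y_\pm)|\le4\eta$.

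At $y_\pm$ we have $\bar s/s=\mp\mathrm i+O(\eta)$. So (11) gives

$$|F(y)+\mathrm i|\le1+O(\eta),\qquad|F(y)-\mathrm i|\le1+O(\eta).$$

By the parallelogram law, $|F(y)|^2=O(\eta)$. For small $\eta$, therefore, $|F|<\frac13$ everywhere.

The mean of $F$ over a period is $2k\lambda w_\circ-1$. Thus $\frac23<2k\lambda w_\circ<\frac43$. This cannot hold for both $k$ and $2k$, so the rule fails by degree $2\lceil2\pi N/\eta^2\rceil$.

**(b)** Put $d=\lfloor N/(2b)\rfloor$. Partition $[0,T]$ by the points $jT/d$ and $T(1+\varepsilon)^{-j}$, $0\le j\le d$. Use the $b$-point Gauss rule on each of the at most $2d$ cells.

The weights are positive and sum to the length of their cell. So $E$ is $T$-periodic, and $|E(t)|$ is at most the length of the cell containing $t$. This gives

$$\delta\le T/d,\qquad|E(t)|\le\varepsilon t+T(1+\varepsilon)^{-d}.$$

By Lemma 2(a),

$$\rho(M_k)\le C\big(\varepsilon+k(1+\varepsilon)^{-d}+1/d\big).$$

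Fix $\varepsilon$ with $C\varepsilon\le\frac14$. For large $N$, the right side is then less than $1$ for all $k\le e^{cN}$.

The rule is exact for polynomials of degree less than $b$ on cells of length $O(1/N)$. Peano's theorem gives $\|\mathcal K_\mu(P^*)-P^*\|=O(N^{-b})$, and Lemma 1 completes the proof. ∎

## F Proof of Theorem 4

Write $\mu=\frac1J\sum_j\mu_j$, where $\mu_j$ is the measure of level $j$. It is supported in $[2^jh,\infty)$ and satisfies

$$|\mu_j|([0,t])\le\Lambda t,\qquad|\mu_j([0,t])-t|\le CH_j,$$

with $\Lambda$ and $C$ depending only on $b$. In particular, $\delta\le C2^Jh$.

**Step 1: the multipliers lie near a segment.** Define $G_j$ from $\mu_j$ as in (8). The last expression in (8) gives $k\|G_j\|\le CkH_j$. The support and mass bounds give

$$k\|G_j+L^{-1}\|\le k\int e^{-\alpha kt}d|\mu_j|\le Ce^{-\alpha k2^jh/2}\le\frac C{kH_j}.$$

Let $\tau\in[0,1]$ be the fraction of levels with $kH_j>1$. Use the second bound on these levels and the first on the others. Both sums are geometric, so $k\|G+\tau L^{-1}\|\le C/J$.

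Put $L_*=-\mathsf D(A_*)$ and $D=\mathsf D(S)$. By (8) and $\hat P=I+O(\delta)$,

$$\|M_k+\tau L_*^{-1}D\|\le C(1/J+\delta), \tag{12}$$

with $C$ independent of $k$, $J$ and $N$.

**Step 2: a uniform contraction.** Define the seminorm $|W|_D^2=\langle DW,W\rangle/k$, and let $Y=L_*^{-1}DW$. By (4), $L_*+L_*^*=\mathsf D(Q+S)\succeq D$. Hence

$$\langle DY,Y\rangle\le2\operatorname{Re}\langle L_*Y,Y\rangle=2\operatorname{Re}\langle DW,Y\rangle.$$

Expanding the square gives $|W-\tau Y|_D\le|W|_D$ for $0\le\tau\le1$. Also,

$$\|Y\|\le\|DW\|/(\alpha k)\le\|S\|^{1/2}|W|_D/\alpha.$$

Set $\|W\|_\star=|W|_D+\beta\|W\|$ with $\beta=\alpha/(4\|S\|^{1/2})$. This norm is equivalent to $\|\cdot\|$ uniformly in $k$, and

$$\|W-\tau Y\|_\star\le|W|_D+\beta\|W\|+\tfrac14|W|_D\le\tfrac54\|W\|_\star.$$

Choose $J$ large, and then $N_0$ large. By (12),

$$\big\|\tfrac12(I+M_k)\big\|_\star\le\tfrac58+C(1/J+\delta)\le\tfrac23\quad\text{for all }k\ge2. \tag{13}$$

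This proves (a).

**Step 3: majorants.** Let $\mathcal B$ be the complex Banach space of series $V=\sum_{k\ge2}V_k$, $V_k\in\mathcal H_k$, with norm $\|V\|_{\mathcal B}=\sum_kk\|V_k\|_\star$. This norm controls the $C^1$ norm on the unit ball.

For a vector-valued homogeneous polynomial $F_k$, let $\|F_k\|$ be the least operator norm of a linear map $\tilde F$ with $F_k(x)=\tilde Fx^{\otimes k}$. For scalar polynomials this is the norm of Appendix A. For a series $F$, put $[F](z)=\sum_k\|F_k\|z^k$, and write $\ll$ for coefficientwise inequality. Operator norms multiply under tensor products, so

$$[F\otimes G]\ll[F][G],\qquad[F\circ G]\ll[F]\circ[G]\ \text{ if }G(0)=0,\qquad[\nabla V]\ll[V]'.$$

Note that $\|V\|_{\mathcal B}$ is equivalent to $[V]'(1)$.

Let $\mathcal T^r$ denote the unrestricted operator for the rescaled plant (7), allowing complex $r$. Write its closed-loop drift as $A_*x+F(x)$, where $F(0)=0$. There is $\varepsilon_0>0$ such that

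$$[F](1)\le C\big(|r|+\|V-x^\top x\|_{\mathcal B}\big)\le\alpha,\qquad[l_V](1)\le C$$

on the set $\mathcal U=\{(r,V):|r|<\varepsilon_0,\ \|V-x^\top x\|_{\mathcal B}<\varepsilon_0\}$.

Apply Picard iteration to $X_t=e^{A_*t}x+\int_0^te^{A_*(t-s)}F(X_s)\,ds$. It gives $[X_t]\ll\varphi_t$, where

$$\varphi_t(z)=e^{-2\alpha t}z+\int_0^te^{-2\alpha(t-s)}[F](\varphi_s(z))\,ds.$$

On $[0,1]$ we have $[F](z)\le\alpha z$. By induction, the scalar Picard iterates are at most $ze^{-\alpha t}$ there, and so is $\varphi_t(z)$. In particular, $|X_t(x)|\le e^{-\alpha t}|x|$ on the unit ball.

The function $\varphi_t$ is the flow of $\dot z=-v(z)$, where $v(z)=2\alpha z-[F](z)\in[\alpha z,2\alpha z]$. Hence

$$\varphi_t'(z)=\frac{v(\varphi_t(z))}{v(z)}\le2e^{-\alpha t},\qquad0<z<1.$$

For a scalar series $U=\sum_{k\ge2}U_k$, the chain rule and $z\uparrow1$ now give

$$[U\circ X_t]'(1)\le2\sum_kk\|U_k\|e^{-\alpha kt}. \tag{14}$$

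Since $|\mu|([0,t])\le\Lambda t$, we have $k\int e^{-\alpha kt}d|\mu|\le\Lambda/\alpha$. This is where $w_\circ=0$ is needed. Integrating (14) with $U=l_V$ yields

$$\|\mathcal T^rV\|_{\mathcal B}\le C[l_V](1)\le C\quad\text{on }\mathcal U,\text{ uniformly in }N.$$

**Step 4: the nonlinear contraction.** Each homogeneous component of $\mathcal T^rV$ is a uniformly convergent sum of holomorphic functions of $(r,V)$. The partial sums over degrees are uniformly bounded and converge pointwise in $\mathcal B$. So $(r,V)\mapsto\mathcal T^rV$ is holomorphic on $\mathcal U$. Cauchy's estimates bound its second derivatives on the set of half the radius, uniformly in $N$.

By (6), its $V$-derivative at $(0,\hat V)$ is $\bigoplus_kM_k$, and $\|\hat V-x^\top x\|_{\mathcal B}\le C\delta$. By (13), after increasing $N_0$, there is $\varepsilon_1>0$ independent of $N$ such that $\mathcal S^r=\frac12(I+\mathcal T^r)$ is $\frac34$-Lipschitz on $\{\|V-x^\top x\|_{\mathcal B}\le2\varepsilon_1\}$ whenever $|r|\le\varepsilon_1$.

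**Step 5: consistency and conclusion.** As $r\downarrow0$, $V_r^*=r^{-2}V^*(r\,\cdot)$ tends to $x^\top x$ in $\mathcal B$. Take $r$ small enough that their distance is at most $\varepsilon_1$.

Along the optimal flow of the rescaled plant, put $\phi(t)=l_{V_r^*}\circ X_t$. Then $V_r^*=\int_0^\infty\phi\,dt$ and $\mathcal T^rV_r^*=\int\phi\,d\mu$. Moreover, $\phi^{(b)}(t)=U_r\circ X_t$, where

$$U_r=r^{-2}U(r\,\cdot),\qquad U=\big((f+gu_{V^*})\cdot\nabla\big)^b\,l_{V^*}.$$

The function $U$ is analytic and $O(|x|^2)$, so $U_r$ is bounded in $\mathcal B$ for small $r$. By (14), $\|\phi^{(b)}(t)\|_{\mathcal B}\le Ce^{-2\alpha t}$. Apply Peano's theorem on each cell and in each degree, and sum. This gives

$$\|\mathcal T^rV_r^*-V_r^*\|_{\mathcal B}\le CH_{J-1}^b\int_0^\infty\|\phi^{(b)}\|_{\mathcal B}\,dt\le CN^{-b},$$

uniformly for small $r$.

After a last increase of $N_0$, the map $\mathcal S^r$ is thus a $\frac34$-contraction of the closed $\varepsilon_1$-ball about $V_r^*$ into itself. Its fixed point lies within $CN^{-b}$ of $V_r^*$.

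Finally, $r^{-2}V^{(0)}(r\,\cdot)\to x^\top P^{(0)}x$ in $\mathcal B$. If $\eta$ is small, this initial critic lies in the ball for some small $r>0$ independent of $N$. Take $\Omega=\{|x|<r\}$ and undo the rescaling to obtain both estimates in (b). Step 3 shows that every policy along the run is exponentially stabilizing on $\Omega$. ∎
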